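\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A short proof of posterior propriety for the generalized exponential distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We give a short proof of the theorem of Li, Ye and Wang on posterior propriety for the generalized exponential distribution under the priors $1/(\alpha^a\lambda^b)$. The inequality $1+y\le e^y$, the gamma integral and one integration by parts bound the normalizing constant in closed form, with no asymptotic analysis of the posterior. The original statement omits two hypotheses that its proof uses, and we show that it fails without them. Our argument covers every sample and every pair $(a,b)$ for which the posterior is proper.
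\end{abstract}

\section{Introduction}

The generalized exponential (GE) distribution with parameters $\alpha>0$ and $\lambda>0$ has cumulative distribution function
\begin{equation}\label{eq:cdf}
F(x;\alpha,\lambda)=\left(1-e^{-\lambda x}\right)^{\alpha},\quad x>0.
\end{equation}
We write its density as a multiple of \eqref{eq:cdf}, namely
\begin{equation}\label{eq:pdf}
f(x;\alpha,\lambda)=\frac{\alpha\lambda e^{-\lambda x}}{1-e^{-\lambda x}}\,F(x;\alpha,\lambda),\quad x>0.
\end{equation}

\citet{GK99} proposed this model for skewed lifetime data. Bayesian treatments include \citet{RM05}, with informative priors, and \citet{MAT12}, with noninformative ones. An improper prior need not yield a proper posterior, and the latter authors found that the maximal data information prior does not. For propriety criteria in related lifetime models, see \citet{RR20} and \citet{Ramos23}.

The closest work is that of \citet{LYW23}, whose Theorem 2.1 concerns the priors $1/(\alpha^a\lambda^b)$ with $a\ge1$ and $b\le1$. Their proof, the only earlier one known to us, examines the marginal posterior of $\lambda$ separately at its two ends. At infinity it uses a lemma about the sample, a factorization of the density and L'Hospital's rule. At zero it uses a second lemma, giving quadratic bounds for $1-e^{-x}$, and then a logarithmic antiderivative when $b=1$.

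In this paper, we avoid that marginal density altogether. We keep the factor $F$ in \eqref{eq:pdf} only at the smallest observation and bound it by $\exp(-\alpha e^{-\lambda x})$. All our bounds hold on the whole parameter space, and they turn the integrals over both $\alpha$ and $\lambda$ into gamma integrals.

Section \ref{sec:bayes} states the result and relates it to the original formulation. Section \ref{sec:con} contains some closing comments, and the proofs are given in the Appendix.

\section{Bayesian estimation}\label{sec:bayes}

Let $x_1,\dots,x_n>0$ be the observations, where $n\ge1$, labeled so that $x_1$ is the smallest. We use the prior
\begin{equation}\label{eq:prior}
\pi(\alpha,\lambda)\propto\frac{1}{\alpha^a\lambda^b},\quad a,b\in\mathbb{R},
\end{equation}
which is the independence Jeffreys prior when $a=b=1$. Propriety of the posterior means finiteness of
\[
Z=\int_0^\infty\!\!\int_0^\infty \alpha^{-a}\lambda^{-b}\prod_{i=1}^n f(x_i;\alpha,\lambda)\,d\alpha\,d\lambda .
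\]
Put
\begin{equation}\label{eq:D}
k=n-a+1,\qquad D=\sum_{i=1}^n x_i-kx_1=\sum_{i=1}^n(x_i-x_1)+(a-1)x_1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $n>a-1$ and $b\le1$, with $n>a$ if $b=1$. Then the posterior under \eqref{eq:prior} is proper whenever $D>0$. In particular, it is proper if $a>1$, or if $a=1$ and the observations are not all equal.
\end{theorem}

Thus the independence Jeffreys prior gives a proper posterior as soon as two observations differ. The following converse is not needed to prove Theorem \ref{thm:main}. We include it to show that no case has been lost.

\begin{proposition}\label{prop:sharp}
If the posterior under \eqref{eq:prior} is proper, then $n>a-1$, $b\le1$ and $D>0$, and moreover $n>a$ if $b=1$.
\end{proposition}

As printed, Theorem 2.1 of \citet{LYW23} assumes only $n>a-1$, $a\ge1$ and $b\le1$. Theorem \ref{thm:main} above contains this entire range except for two cases:
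\begin{itemize}
\item[(i)] $b=1$ and $n\le a$, for example $n=a=2$ with any data;
\item[(ii)] $a=1$ and $x_1=\dots=x_n$.
\end{itemize}
The original proof excludes both as well: its last line assumes $n>a$, and its second lemma assumes that the observations are not all equal. By Proposition \ref{prop:sharp}, the posterior is improper in (i) and (ii), so these two exceptions must be added to the printed statement.

\section{Concluding remarks}\label{sec:con}

We have proved propriety for the GE model by bounding the normalizing constant with gamma integrals. This also explains the hypotheses. Each one says that a shape or a rate in one of these integrals is positive, and $b=1$ requires an extra observation because the integration by parts uses up one power of $\alpha$.

The individual ingredients are classical. The gamma integral in $\alpha$ is also the starting point of \citet{LYW23}, and the condition $D>0$ is implicit in their second lemma. Our bound on $F$ is the usual comparison of a maximum of exponential variables with the Gumbel distribution. The identity $f/\lambda=x^{-1}\partial F/\partial\lambda$, used when $b=1$, holds in any scale family. It is the reason why a single observation has marginal density $1/x$ under the prior $1/\lambda$; see \citet{BPV98} for marginals under invariant priors.

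\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

Write $G=F(x_1;\alpha,\lambda)$. All double integrals are over $(0,\infty)^2$ and have nonnegative integrands, so they may be computed in either order.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix $0<\varepsilon\le x_1$ with $n\varepsilon<D$. We apply $1+y\le e^y$ twice. First,
$\varepsilon\lambda\le e^{\varepsilon\lambda}-1\le e^{\varepsilon\lambda}(1-e^{-\lambda x_i})$, so \eqref{eq:pdf} gives
\begin{equation}\label{eq:A1}
f(x_i;\alpha,\lambda)\le\frac{\alpha}{\varepsilon}\,e^{-\lambda(x_i-\varepsilon)}F(x_i;\alpha,\lambda).
\end{equation}
Second, $G\le\exp(-\alpha e^{-\lambda x_1})$, so for $p,q>0$ and $c>px_1$,
\begin{equation}\label{eq:A2}
\iint\alpha^{p-1}\lambda^{q-1}e^{-c\lambda}G\,d\alpha\,d\lambda
\le\Gamma(p)\int_0^\infty\lambda^{q-1}e^{-(c-px_1)\lambda}\,d\lambda
=\frac{\Gamma(p)\Gamma(q)}{(c-px_1)^q}.
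\end{equation}

If $b<1$, let $c=\sum_{i=1}^n(x_i-\varepsilon)$, so that $c-kx_1=D-n\varepsilon>0$. Use \eqref{eq:A1} for every $i$, with $F(x_i;\alpha,\lambda)\le1$ for $i\ge2$. Since $k>0$, \eqref{eq:A2} yields
\[
Z\le\frac1{\varepsilon^{n}}\iint\alpha^{k-1}\lambda^{-b}e^{-c\lambda}G\,d\alpha\,d\lambda
\le\frac{\Gamma(k)\,\Gamma(1-b)}{\varepsilon^{n}(D-n\varepsilon)^{1-b}}<\infty .
\]

If $b=1$, then $k>1$. Let $c=\sum_{i=2}^n(x_i-\varepsilon)$, so that $c-(k-1)x_1=D-(n-1)\varepsilon>0$. Bound the factors with $i\ge2$ as before, and write the first as $f(x_1;\alpha,\lambda)=(\lambda/x_1)\,\partial G/\partial\lambda$. Integration by parts in $\lambda$ has no boundary terms, because $G=0$ at $\lambda=0$, $G\le1$ and $c>0$. Hence \eqref{eq:A2} yields
\begin{align*}
Z&\le\frac1{x_1\varepsilon^{n-1}}\iint\alpha^{k-2}e^{-c\lambda}\frac{\partial G}{\partial\lambda}\,d\lambda\,d\alpha
=\frac{c}{x_1\varepsilon^{n-1}}\iint\alpha^{k-2}e^{-c\lambda}G\,d\lambda\,d\alpha\\
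&\le\frac{c\,\Gamma(k-1)}{x_1\varepsilon^{n-1}\{D-(n-1)\varepsilon\}}<\infty .
\end{align*}
The last assertion of the theorem follows from the second expression for $D$ in \eqref{eq:D}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
Let $t=-\ln(1-e^{-\lambda x_1})>0$, so that $G=e^{-\alpha t}$. In \eqref{eq:pdf} we have $1-e^{-\lambda x_i}\le\lambda x_i$ and $F(x_i;\alpha,\lambda)\ge G$. Therefore
\[
Z\prod_{i=1}^n x_i\ge\iint\alpha^{k-1}e^{-n\alpha t}\,\lambda^{-b}e^{-\lambda\sum_i x_i}\,d\alpha\,d\lambda .
\]
Suppose that $Z<\infty$. The integral over $\alpha$ forces $k>0$, that is, $n>a-1$. Evaluating it shows that
\[
h(\lambda)=\lambda^{-b}e^{-\lambda\sum_i x_i}\,t^{-k}
\]
is integrable on $(0,\infty)$. As $\lambda\to0$, we have $h(\lambda)\sim\lambda^{-b}(-\ln\lambda)^{-k}$. The substitution $\lambda=e^{-s}$ then gives $\int_1^\infty e^{(b-1)s}s^{-k}\,ds<\infty$. So either $b<1$, or $b=1$ and $k>1$, the last inequality being $n>a$. As $\lambda\to\infty$, we have $t\sim e^{-\lambda x_1}$ and thus $h(\lambda)\sim\lambda^{-b}e^{-D\lambda}$. Since $b\le1$, integrability forces $D>0$.
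\end{proof}

\begin{thebibliography}{9}

\bibitem[Berger et~al.(1998)]{BPV98}
Berger, J.~O., L.~R. Pericchi, and J.~A. Varshavsky. 1998. ``Bayes factors and marginal distributions in invariant situations.'' \emph{Sankhy\=a, Series A} 60:307--321.

\bibitem[Gupta and Kundu(1999)]{GK99}
Gupta, R.~D. and D.~Kundu. 1999. ``Generalized exponential distributions.'' \emph{Australian \& New Zealand Journal of Statistics} 41:173--188.

\bibitem[Li et~al.(2023)]{LYW23}
Li, A., K.~Ye, and M.~Wang. 2023. ``Objective Bayesian analysis for the generalized exponential distribution.'' arXiv:2309.13432.

\bibitem[Moala et~al.(2012)]{MAT12}
Moala, F.~A., J.~A. Achcar, and V.~L.~D. Tomazella. 2012. ``Bayesian estimation of generalized exponential distribution under noninformative priors.'' \emph{AIP Conference Proceedings} 1490:230--242.

\bibitem[Ramos and Ramos(2020)]{RR20}
Ramos, E. and P.~L. Ramos. 2020. ``Posterior properties of the Weibull distribution for censored data.'' arXiv:2005.08195.

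\bibitem[Ramos et~al.(2023)]{Ramos23}
Ramos, P.~L., F.~A. Rodrigues, E.~Ramos, D.~K. Dey, and F.~Louzada. 2023. ``Power laws distributions in objective priors.'' \emph{Statistica Sinica} 33:1959--1984.

\bibitem[Raqab and Madi(2005)]{RM05}
Raqab, M.~Z. and M.~T. Madi. 2005. ``Bayesian inference for the generalized exponential distribution.'' \emph{Journal of Statistical Computation and Simulation} 75:841--852.

\end{thebibliography}
\end{document}
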